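\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\algname}[1]{\textsf{#1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtcolorbox{graybox}{colback=gray!20,colframe=gray!20}
\allowdisplaybreaks

\title{A Zero--One Law for Bridging the Gap Between\\ Homogeneous and Heterogeneous Asynchronous Optimization}
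\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous workers that hold the same loss can add up their speeds. When can workers with different losses do so? Tyurin (2026) showed that a common set of minimizers, the local Polyak--\L{}ojasiewicz (P\L) condition and convexity suffice, and asked for the weakest possible assumption. We answer this question for all assumptions that describe each local function relative to a unique common minimizer, subject to natural invariances and up to arbitrarily small perturbations. There are only two cases. If the assumption implies the restricted secant inequality, the speeds add up. Otherwise, no randomized method improves on the statistical rate of the fastest single worker, however many workers there are. We then turn to nonconvex interpolation problems. Under strong interpolation and the local P\L{} condition with condition number above a universal constant, running SGD on the fastest worker and ignoring all the others is minimax optimal, up to a logarithm in the noise-free term. A Lipschitz Hessian restores the speedup after a burn-in that additional workers cannot shorten, and we determine both resulting noise terms up to universal constants.
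\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:main}
\textstyle\min\limits_{x\in\R^d}\Big\{f(x):=\frac1n\sum\limits_{i=1}^n f_i(x)\Big\},
\end{equation}
in which $n$ workers run in parallel and worker $i$ can compute only stochastic gradients of $f_i$. The set $X_*$ of minimizers of $f$ is nonempty. Methods start at $x^0=0$, where $\dist(0,X_*)\le R$, and look for $\bar x$ with $\dist^2(\bar x,X_*)\le\eps$. We take $R^2\ge4\eps$. The first assumption below is always in force, and the others are invoked when needed.

\begin{assumption}[Noise]\label{ass:noise}
Each call to worker $i$ uses a fresh sample $\xi$, with $\E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\E\norm{\nabla f_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Local smoothness]\label{ass:smooth}
Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
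\begin{assumption}[Strong interpolation]\label{ass:inter}
The set of minimizers of each $f_i$ equals $X_*$.
\end{assumption}
\begin{assumption}[Local P\L{} condition]\label{ass:pl}
Each $f_i$ is $\mu$-P\L: $\norm{\nabla f_i(x)}^2\ge2\mu(f_i(x)-f_i^*)$ for all $x$, where $f_i^*:=\min f_i$ and $\mu>0$.
\end{assumption}

We use the \emph{fixed computation model} \citep{mishchenko}: one stochastic gradient takes worker $i$ a time $\tau_i$, where $0<\tau_1\le\dots\le\tau_n$. A \emph{randomized method} knows all parameters and may start or abort computations at any moment and at any points. The \emph{time complexity} $T$ of a class of problems is the infimum of the times $t$ for which, in every dimension, some method solves every problem of the class by time $t$ with probability at least $2/3$. By Markov's inequality, lower bounds on $T$ also apply to the goal $\E\dist^2(\bar x,X_*)\le\eps/3$.

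\textbf{Notations.} We write $[n]:=\{1,\dots,n\}$ and $\kappa:=L/\mu$. The letters $c,C$ denote positive universal constants that may change between lines, and $\widetilde O$ hides logarithms. We also put
\[
H_m:=\sum_{i=1}^m\frac1{\tau_i},\qquad \cT(A,B):=\min_{m\in[n]}\frac{mA+B}{H_m}.
\]
Up to a constant, $\cT(A,B)$ is the time needed to collect $B$ gradients over $A$ rounds when it does not matter who computes them. If all $\tau_i$ equal $\tau$, it is $\tau(A+B/n)$.

\subsection{Previous work}
\textbf{The two time complexities.} \citet{tr} introduced \algname{Rennala SGD} for equal functions and \algname{Malenia SGD} for arbitrary ones, and proved their optimality for smooth nonconvex problems. \citet{ringleader} give a fully asynchronous counterpart of the latter. For convex $f_i$ with a $\mu$-P\L{} average, the two methods need, respectively,
\[
\widetilde O\Big(\cT\Big(\kappa,\frac{\sigma^2}{\mu^2\eps}\Big)\Big)
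\qquad\text{and}\qquad
\widetilde O\Big(\tau_n\kappa+\Big(\frac1n\sum_{i=1}^n\tau_i\Big)\frac{\sigma^2}{n\mu^2\eps}\Big)
\]
seconds \citep{source}. The first bound depends on harmonic means of the times, while one straggler can ruin the second. In step $k$, \algname{Rennala SGD} sends $x^k$ to all workers, averages the first $S_k$ gradients to arrive into $g^k$, and sets $x^{k+1}=x^k-\gamma g^k$.

\textbf{Bridging the gap.} Our starting point is \citet{source}. That paper proves that first- and second-order similarity do not remove the arithmetic mean for small $\eps$. It also proves that \algname{Rennala SGD} keeps the harmonic bound for different \emph{convex} functions under Assumptions~\ref{ass:smooth}--\ref{ass:pl}, and that neither Assumption~\ref{ass:inter} nor Assumption~\ref{ass:pl} can be dropped. It observes fast convergence on a neural network and leaves the nonconvex theory open.

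\textbf{Conditions weaker than convexity.} Many conditions could replace convexity, including quadratic growth, error bounds, quasar-convexity and the \emph{restricted secant inequality} (RSI) $\inp{\nabla g(x)}{x-x_*}\ge\nu\norm{x-x_*}^2$ \citep{zhangyin,karimi}. \citet{liu} analyze SGD under the related aiming condition, and show that quadratic growth and a Lipschitz Hessian imply it near the solutions. Lower bounds under P\L-type conditions are known for a single oracle \citep{yue,masiha,ou}. Applied to $n$ workers, they limit the total number of calls, so they leave room for a linear speedup.

\textbf{Limits of collaboration.} \citet{chayti} and \citet{even} quantify the gain from collaboration in terms of distances between the workers' objectives. For classification tasks with a common optimal classifier, \citet{hanneke} show that additional tasks need not help a learner who does not know which tasks are informative. Our obstruction is different: it persists when every worker is equally informative and this is known.

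\begin{graybox}
\textbf{Main question:} Which assumptions on the local functions give the harmonic dependence on $\{\tau_i\}$? Is there a weakest one? In particular, are interpolation and the P\L{} condition enough without convexity?
\end{graybox}

\subsection{Contributions}
\textbf{A necessary and sufficient condition.} Theorem~\ref{thm:law} treats all local assumptions (Definition~\ref{def:local}) at once. Up to arbitrarily small perturbations, such an assumption gives the harmonic bound if and only if it implies RSI. When it does not, there is no speedup at all over the rate of one worker. Sufficiency is the classical contraction argument, which \citet{source} applied to biased weights. The new part is necessity, against all randomized methods and with additive Gaussian noise.

\textbf{Tight complexity without convexity.} Under Assumptions~\ref{ass:smooth}--\ref{ass:pl}, for $\kappa$ above a universal constant, the time complexity is $\tau_1\kappa(1+\sigma^2/(\mu^2\eps))$, up to a logarithm in the first term (Theorem~\ref{thm:pl}). It does not depend on $n$ or on $\tau_2,\dots,\tau_n$.

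\textbf{A nonconvex bridge and its price.} With $M$-Lipschitz Hessians, the harmonic bound returns at an additive cost of order $\tau_1\sigma^2M^2/\mu^4$, and no method avoids this cost (Theorem~\ref{thm:hess}).

\section{The Weakest Local Assumption That Bridges the Gap}
We identify an assumption with the set of functions that satisfy it, after moving the solution to the origin.

\begin{definition}[Local assumption]\label{def:local}
Let $0<\lambda\le L$. A \emph{local assumption} is a nonempty family $\cA$ of $L$-smooth functions $g:\R^k\to\R$, in any dimensions $k\ge1$, with $g\ge g(0)=0$, that is closed under
\begin{itemize}
\item rotation: $g(Qx)$ for orthogonal $Q$;
\item change of units: $s^2g(x/s)$ for $s>0$;
\item padding: $g^+(y,z):=g(y)+\frac\lambda2\norm z^2$, for $z$ of any dimension.
\end{itemize}
Problem \eqref{eq:main} \emph{satisfies} $\cA$ if $X_*=\{x_*\}$ and $f_i(x_*+\cdot)-f_i(x_*)\in\cA$ for all $i$. We write $T(\cA)$ for the time complexity of these problems.
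\end{definition}

Convexity, strong convexity, star- and quasar-convexity, quadratic growth, the error bound, the P\L{} condition and RSI are all local assumptions with $\lambda=L$. So is any conjunction or disjunction of them. The definition also allows families that are not described by any inequality.

\begin{definition}\label{def:relax}
For $\delta\ge0$, the \emph{relaxation} $\cA^\delta$ consists of the $(1+\delta)L$-smooth functions $G\ge G(0)=0$ for which some $g\in\cA$ satisfies $\norm{\nabla G(x)-\nabla g(x)}\le\delta L\norm x$ for all $x$. The \emph{secant constant} of $\cA$ is
\[
\nu(\cA):=\inf_{g\in\cA}\ \inf_{x\ne0}\ \frac{\inp{\nabla g(x)}{x}}{\norm x^2}.
\]
\end{definition}

Note that $\cA^0=\cA$. For the P\L{} condition, relaxation only perturbs the constants $\mu$ and $L$ (Lemma~\ref{lem:perturb}).

\begin{theorem}[Zero--One Law]\label{thm:law}
Let $\cA$ be any local assumption and $\nu:=\nu(\cA)$. The following holds for all $n$, $\{\tau_i\}$, $\sigma$, $\eps$ and $R$.
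\begin{enumerate}
\item[(i)] If $\nu>0$ and $0\le\delta\le\nu/(2L)$, then
\[
c\,\cT\Big(1,\frac{\sigma^2}{L^2\eps}\Big)\le T(\cA^\delta)\le C\,\cT\Big(\frac{L^2}{\nu^2}\log\frac{R^2}\eps,\ \frac{\sigma^2}{\nu^2\eps}\Big),
\]
and \algname{Rennala SGD} attains the upper bound.
\item[(ii)] If $\nu\le0$ and $0<\delta\le1$, then
\[
T(\cA^\delta)\ge c'\,\tau_1\frac{\sigma^2}{L^2\eps},
\]
where $c'>0$ depends only on $\delta$ and $\lambda/L$. This holds even when the noise is additive $\mathcal N(0,\sigma^2I/d)$ and $x_*$ is the only minimizer of every $f_i$.
\end{enumerate}
\end{theorem}

Say that an assumption \emph{bridges the gap} if its time complexity is at most $\cT(\log(R^2/\eps),\sigma^2/\eps)$ times a factor that depends only on the assumption. Then
\[
\cA^\delta\text{ bridges the gap for some }\delta>0\quad\Longleftrightarrow\quad\nu(\cA)>0 .
\]
For the forward implication, take $\tau_i=1$, $R^2=4\eps$ and $\sigma^2/\eps=n$. The harmonic bound stays constant as $n\to\infty$, while the bound in (ii) grows linearly. The theorem also excludes intermediate gains, such as a factor $\sqrt n$ or $\log n$.

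The reason is geometric. Split $\nabla f_i(0)$ into a part along $x_*$ and a part orthogonal to it. The first parts are parallel for all workers, so averaging extracts them from the noise. A local assumption allows us to rotate the second parts into mutually orthogonal directions. If RSI fails, the first parts can be made negligible, and each worker must estimate its own direction from its own samples. The difficulty is that a method may query points other than $0$, and with enough workers any residual signal about $x_*$ would be detected. Lemma~\ref{lem:mask} removes this signal exactly on an unbounded region, and Lemma~\ref{lem:hide} shows that no method can leave that region in time.

\begin{graybox}
\textbf{Takeaway 1:} Up to small perturbations, RSI is the weakest local assumption that bridges the gap. Without it, extra workers do not improve the worst-case statistical rate.
\end{graybox}

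\section{Interpolation Without Convexity}
We now consider Assumptions~\ref{ass:smooth}--\ref{ass:pl} themselves, with no relaxation. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Time complexities under Assumptions~\ref{ass:noise}--\ref{ass:pl}, without constants and logarithms, in the parameter ranges of the theorems. Here $B=\sigma^2/(\mu^2\eps)$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Additional assumption & Upper bound & New lower bound\\
\midrule
Convex $f_i$ \citep{source} & $\cT(\kappa,B)$ & \\
Equal $f_i$ (standard, see Appendix~\ref{app:upper}) & $\cT(\kappa,\kappa B)$ & \\
None (Theorem~\ref{thm:pl}) & $\tau_1(\kappa+\kappa B)$ & $\tau_1(\kappa+\kappa B)$\\
$M$-Lipschitz Hessians (Theorem~\ref{thm:hess}) & $\tau_1\frac{\sigma^2M^2}{\mu^4}+\cT(\kappa,B)$ & $\tau_1\frac{\sigma^2M^2}{\mu^4}+\cT(1,B)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The fastest worker alone is optimal}
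Let $\cP(\mu,L)$ be the local assumption consisting of the $L$-smooth $\mu$-P\L{} functions with unique minimizer $0$ and minimum $0$. The zero--one law gives a sharp transition in its time complexity.

\begin{corollary}\label{cor:threshold}
There is a universal constant $\kappa_*$ such that $\cP(\mu,L)$ bridges the gap if $\kappa<\kappa_*$, while $T(\cP(\mu,L))\ge c_\kappa\tau_1\sigma^2/(\mu^2\eps)$ if $\kappa>\kappa_*$. Here $c_\kappa>0$ depends only on $\kappa$, and crude estimates give $3\le\kappa_*<30$.
\end{corollary}

A second construction gives the right dependence on $\kappa$ as well. From here on, $X_*$ need not be a single point.

\begin{theorem}[Lower and Upper Bounds]\label{thm:pl}
There is a universal $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and all $n$, $\{\tau_i\}$, $\sigma$, $\eps$ and $R$, the time complexity under Assumptions~\ref{ass:smooth}--\ref{ass:pl} satisfies
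\[
c\,\tau_1\Big(\frac L\mu+\frac{L\sigma^2}{\mu^3\eps}\Big)\le T\le C\,\tau_1\Big(\frac L\mu\log\frac{\kappa R^2}{\eps}+\frac{L\sigma^2}{\mu^3\eps}\Big).
\]
Minibatch SGD on worker $1$ alone attains the upper bound. If at least half of the $\tau_i$ exceed the left-hand side, the lower bound holds even when $f$ is also $L/4$-strongly convex.
\end{theorem}

The content of the theorem is that the lower bound is uniform in $n$. With $n$ equally fast workers and equal functions, the noise term is $n$ times smaller. So convexity cannot simply be deleted from the positive result of \citet{source}, whatever method is used. By the last sentence of the theorem, adding the global P\L{} condition does not repair this.

\begin{graybox}
\textbf{Takeaway 2:} Every worker may be able to find the same solution on its own, and yet all of them together are no faster than the fastest one.
\end{graybox}

\subsection{A Lipschitz Hessian bridges the gap after a burn-in}
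The obstruction above is present at every scale. A Lipschitz Hessian is not invariant under a change of units, and it excludes the obstruction at distances below $\mu/M$.

\begin{assumption}\label{ass:hess}
Each $\nabla^2f_i$ exists and is $M$-Lipschitz in the operator norm.
\end{assumption}

\begin{theorem}[Lower and Upper Bounds]\label{thm:hess}
There is a universal $C_0\ge1$ such that, if $\kappa\ge C_0$, $R\ge C_0\mu/M$ and $\eps\le\mu^2/M^2$, then the time complexity under Assumptions~\ref{ass:smooth}--\ref{ass:pl} and \ref{ass:hess} satisfies
\[
c\Big[\tau_1\frac{\sigma^2M^2}{\mu^4}+\cT\Big(1,\frac{\sigma^2}{\mu^2\eps}\Big)\Big]\le T\le
C\Big[\tau_1\frac{\sigma^2M^2}{\mu^4}+\cT\Big(\kappa\log^5\frac{\kappa R^2}\eps,\ \frac{\sigma^2}{\mu^2\eps}\Big)\Big].
\]
\end{theorem}

The method has two phases. Worker $1$ runs a restarted version of the momentum method of \citet{cutkosky} to get within distance $\mu/(2M)$ of $X_*$. Then all workers run \algname{Rennala SGD}. The two bounds differ only in the noise-free term. For equally fast workers the noise terms are proportional to $M^2/\mu^2+1/(n\eps)$, so they shrink linearly in $n$ until $n\approx\mu^2/(M^2\eps)$, and then stop shrinking.

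\begin{graybox}
\textbf{Takeaway 3:} With a Lipschitz Hessian, nonconvex interpolation problems have the harmonic time complexity near the solutions. Getting there costs a term that only a faster single worker can reduce.
\end{graybox}

\section{Conclusions}
Whether a local assumption lets heterogeneous workers add up their speeds is decided by the sign of its secant constant. Interpolation with the P\L{} condition is on the negative side beyond a constant condition number, and a Lipschitz Hessian moves it to the positive side near the solutions.

The zero--one law has three limits. It concerns a unique solution. Its negative half applies to arbitrarily small relaxations of an assumption, not necessarily to the assumption itself. It does not cover conditions that compare different workers' functions directly, such as similarity or strong growth. In addition, our main lower bounds use a dimension that grows with $n$, and the noise-free terms in Theorems~\ref{thm:law}(i) and \ref{thm:hess} are not matched.

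\appendix

\section{Proof of Upper Bounds}\label{app:upper}
An $L$-smooth $\mu$-P\L{} function $g$ with minimum $g^*$ and set of minimizers $X$ satisfies
\begin{equation}\label{eq:facts}
g(x)-g^*\ge\tfrac\mu2\dist^2(x,X),\qquad \norm{\nabla g(x)}\ge\mu\dist(x,X),\qquad \norm{\nabla g(x)}^2\le2L(g(x)-g^*).
\end{equation}
The first inequality is from \citet{karimi}, the second follows from it, and the third follows from smoothness.

\begin{lemma}\label{lem:schedule}
Let $V:\R^d\to[0,\infty)$, $q\in(0,1]$, $\varsigma\ge0$, $\bar V\in(0,\infty]$ and $V_0\ge\max\{V(x^0),\eps/4\}$. Suppose that a step of \algname{Rennala SGD} with batch size $S$, from any $x$ with $V(x)\le\bar V$, gives $\E V(x^+)\le(1-q)V(x)+\varsigma/S$. Then, with suitable batch sizes, the last iterate has $V\le\eps$ with probability at least $9/10-2V_0/\bar V$, and the running time is
\[
O\Big(\cT\Big(\frac1q\log\frac{10V_0}\eps,\ \frac{\varsigma}{q^2\eps}\Big)\Big).
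\]
\end{lemma}
\begin{proof}
Put $V_k:=(1-q/2)^kV_0$ and $S_k:=\max\{1,\lceil2\varsigma/(qV_k)\rceil\}$, and stop at the first $K$ with $V_K\le\eps/10$. Then $\varsigma/S_k\le qV_k/2$. Hence $V(x^k)+V_k$, stopped when $V(x^k)$ first exceeds $\bar V$, is a nonnegative supermartingale, and this stopping occurs with probability at most $2V_0/\bar V$.

Let $I_k$ indicate that $V(x^j)\le\bar V$ for all $j<k$. We have $\E[I_{k+1}V(x^{k+1})]\le(1-q)\E[I_kV(x^k)]+qV_k/2$, so $\E[I_kV(x^k)]\le V_k$ by induction. Markov's inequality at $k=K$ gives the success probability.

For any $m$, the $m$ fastest workers deliver at least $S$ gradients in $(S+m)/H_m$ seconds. It remains to sum over $k$, using $\sum_{k<K}S_k\le K+40\varsigma/(q^2\eps)$ and $K=O(q^{-1}\log(10V_0/\eps))$.
\end{proof}

Let $x'$ be a point of $X_*$ nearest to $x$, and suppose that
\begin{equation}\label{eq:aim}
\inp{\nabla f_i(x)}{x-x'}\ge\max\{\nu'\norm{x-x'}^2,\ \gamma\norm{\nabla f_i(x)}^2\}\qquad\text{for all }i.
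\end{equation}
The batch average has variance at most $\sigma^2/S$ and mean $\sum_i\pi_i\nabla f_i(x)$, where $\pi_i$ is the share of worker $i$ in the batch. Expanding $\norm{x^+-x'}^2$ and using Jensen's inequality,
\begin{align}
\E\dist^2(x^+,X_*)&\le\norm{x-x'}^2-\gamma\sum_i\pi_i\big(2\inp{\nabla f_i(x)}{x-x'}-\gamma\norm{\nabla f_i(x)}^2\big)+\frac{\gamma^2\sigma^2}S\notag\\
&\le(1-\gamma\nu')\dist^2(x,X_*)+\frac{\gamma^2\sigma^2}S.\label{eq:step}
\end{align}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:law}(i)]
Every $G\in\cA^\delta$ has $\inp{\nabla G(x)}x\ge\frac\nu2\norm x^2$ and $\norm{\nabla G(x)}\le2L\norm x$. So \eqref{eq:aim} holds everywhere with $\nu'=\nu/2$ and $\gamma=\nu/(8L^2)$. By \eqref{eq:step}, Lemma~\ref{lem:schedule} applies with $V=\dist^2(\cdot,X_*)$, $V_0=R^2$, $\bar V=\infty$, $q=\gamma\nu'$ and $\varsigma=\gamma^2\sigma^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pl}]
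Use only worker $1$, with $\gamma=1/L$. Smoothness gives
\[
\E f_1(x^+)\le f_1(x)-\frac{\norm{\nabla f_1(x)}^2}{2L}+\frac{\sigma^2}{2LS}.
\]
Apply Lemma~\ref{lem:schedule} with $V=\frac2\mu(f_1-f_1^*)\ge\dist^2(\cdot,X_*)$, $V_0=\kappa R^2$, $\bar V=\infty$, $q=1/\kappa$ and $\varsigma=\sigma^2/(\mu L)$. For equal functions, the same argument with all workers gives the second row of Table~\ref{tab}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:hess}]
\emph{Halving the gradient.} This step uses the estimator and the analysis of \citet{cutkosky}. Suppose $\norm{\nabla f_1(x_0)}\le\Gamma$, and let $p\in(0,1)$. Put
\[
\beta:=\frac{p\Gamma}{13},\qquad \alpha:=\min\Big\{1,\frac{\beta^2}{\sigma^2}\Big\},\qquad h:=\min\Big\{\frac\beta L,\frac{\beta^{5/2}}{\sigma^2\sqrt M}\Big\},\qquad N:=\Big\lceil\frac{\Gamma^2}{2\mu h\beta}\Big\rceil .
\]
Let $g_0$ be an average of $\lceil1/\alpha\rceil$ stochastic gradients at $x_0$. With the convention $0/0=0$, iterate
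\[
x_k=x_{k-1}-h\frac{g_{k-1}}{\norm{g_{k-1}}},\qquad z_k=x_{k-1}+\frac{x_k-x_{k-1}}\alpha,\qquad g_k=(1-\alpha)g_{k-1}+\alpha\nabla f_1(z_k;\xi_k).
\]
The error $e_k:=g_k-\nabla f_1(x_k)$ is the sum of $(1-\alpha)e_{k-1}$, of $\alpha$ times the new noise, and of
\[
(1-\alpha)\nabla f_1(x_{k-1})+\alpha\nabla f_1(z_k)-\nabla f_1(x_k).
\]
Since $x_k=(1-\alpha)x_{k-1}+\alpha z_k$, the linear Taylor terms at $x_k$ cancel, and this vector has norm at most $Mh^2(1-\alpha)/(2\alpha)$. Unrolling, the initial error and the accumulated noise contribute at most $\sigma\sqrt\alpha$ each, so
\[
\E\norm{e_k}\le2\sigma\sqrt\alpha+\frac{Mh^2(1-\alpha)}{2\alpha^2}\le\frac52\beta .
\]
Smoothness gives $f_1(x_{k+1})\le f_1(x_k)-h\norm{\nabla f_1(x_k)}+2h\norm{e_k}+Lh^2/2$, and the P\L{} condition gives $f_1(x_0)-f_1^*\le\Gamma^2/(2\mu)$. Thus a uniformly random $\hat x\in\{x_0,\dots,x_{N-1}\}$ has $\E\norm{\nabla f_1(\hat x)}\le\frac{13}2\beta$. Consequently $\norm{\nabla f_1(\hat x)}\le\Gamma/2$ with probability at least $1-p$. The number of samples is
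\[
O\Big(\frac\kappa{p^2}+\frac1{p^4}\Big(\frac{\sigma^2}{\Gamma^2}+\frac{\sigma^2\sqrt M}{\mu\Gamma^{3/2}}\Big)\Big).
\]

\emph{Phase 1.} Let $\Gamma_j:=2^j\mu^2/(2M)$, and let $j_0$ be the least index with $\Gamma_{j_0}\ge LR\ge\norm{\nabla f_1(0)}$. Then $j_0=O(\log(\kappa R^2/\eps))$. Run the halving step for $j=j_0,\dots,1$ with $\Gamma=\Gamma_j$ and $p=1/(10j^2)$. The total number of samples is
\[
\sum_{j=1}^{j_0}O\Big(\kappa j^4+j^82^{-3j/2}\frac{\sigma^2M^2}{\mu^4}\Big)=O\Big(\kappa j_0^5+\frac{\sigma^2M^2}{\mu^4}\Big).
\]
By \eqref{eq:facts}, the result is within $\mu/(2M)$ of $X_*$, except with probability $\pi^2/60$.

\emph{Phase 2.} We follow the local aiming argument of \citet{liu}. Let $r:=\norm{x-x'}\le3\mu/M$ and $\phi(s):=f_i(x'+s(x-x'))-f_i^*$. Then $\phi(0)=\phi'(0)=0$ and $\phi''$ is $Mr^3$-Lipschitz, so
\[
\phi'(1)-2\phi(1)=\int_0^1(2s-1)\big(\phi''(s)-\phi''(\tfrac12)\big)\,ds\ge-\frac{Mr^3}6\ge-\frac{\mu r^2}2\ge-\phi(1).
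\]
Hence $\phi'(1)\ge\phi(1)$, and \eqref{eq:facts} gives \eqref{eq:aim} with $\nu'=\mu/2$ and $\gamma=1/(2L)$. Starting from the result of Phase~1, apply \eqref{eq:step} and Lemma~\ref{lem:schedule} with $V=\dist^2(\cdot,X_*)$, $V_0=\mu^2/(4M^2)$ and $\bar V=9\mu^2/M^2$. The total failure probability is at most $\pi^2/60+1/10+1/18<1/3$. The time bound follows because $\tau_1A\le\cT(A,B)$ for all $A,B\ge0$.
\end{proof}

\section{Proof of Lower Bounds}
Fix a time budget $t$, and put $N_i:=\lfloor t/\tau_i\rfloor$ and $N:=\sum_iN_i$. Order the responses by arrival, breaking ties by index. The worker and the query point behind the $k$th response are determined by the method's seed and the first $k-1$ responses. It therefore suffices to consider sequential methods that call worker $i$ at most $N_i$ times. Such a method produces at most $N+1$ \emph{points}, namely its queries and its output. We will also use that, for a unit vector $v$,
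\begin{equation}\label{eq:far}
|\inp{\bar x}v|\le\tfrac12\norm{\bar x}\quad\Longrightarrow\quad\norm{\bar x\pm rv}^2\ge\norm{\bar x}^2-r\norm{\bar x}+r^2\ge\tfrac34r^2 .
\end{equation}

\subsection{The harmonic terms}\label{app:two}
This is the classical two-point argument. Give all workers the function $g(y)+\frac\lambda2(z\mp2\sqrt\eps)^2$, where $z\in\R$ and $g$ has the unique minimizer $0$. Add $\mathcal N(0,\sigma^2)$ noise to the last coordinate of the gradient.

A method that succeeds for both signs distinguishes them with total variation at least $1/3$, so $N\ge1$. If $\sigma>0$, each response contributes $8\lambda^2\eps/\sigma^2$ to the KL divergence, so Pinsker's inequality gives $N\ge\sigma^2/(36\lambda^2\eps)$. For $m:=\max\{i:\tau_i\le t\}$ we have $tH_m\ge N\ge m$. Hence $t\ge\frac1{37}\cT(1,\sigma^2/(\lambda^2\eps))$.

This proves the lower bound in Theorem~\ref{thm:law}(i). With $\lambda=\mu$ and no variable $y$, it gives the second term of the lower bound in Theorem~\ref{thm:hess}.

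\subsection{Proof of Theorem~\ref{thm:law}(ii)}
\begin{lemma}[Masking]\label{lem:mask}
Let $0<\lambda\le L$ and $0<\delta\le1$. There is $\eta\in(0,1/4]$, depending only on $\delta$ and $\lambda/L$, with the following property. Let $g:\R^k\to\R$ be $L$-smooth with $g\ge g(0)=0$, let $p\in\R^k$ be a unit vector, and let $d>k$. Then there is a function $G$ of $x=(y,z)\in\R^k\times\R^{d-k}$, depending on $z$ only through $\norm z$, such that:
\begin{enumerate}
\item[(a)] $G$ is $(1+\delta)L$-smooth, $G(x)>G(0)=0$ for $x\ne0$, and $\norm{\nabla G(x)-\nabla g^+(x)}\le\delta L\norm x$;
\item[(b)] $\nabla G(y,z)=(\nabla g(p)+\lambda(y-p),\ \lambda z)$ whenever $\norm{y-p}\le\eta\norm z$;
\item[(c)] if $g\in C^3$ and $\norm{\nabla^3g}\le M_0$, then $\norm{\nabla^3G}\le M_0+CL/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix, for the rest of the paper, a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix also a $C^\infty$ function $\psi$ with $\psi(0)=0$, $\psi>0$ on $(0,\infty)$ and $\psi=1$ on $[1/4,\infty)$. Let $\Lambda\ge4$ be chosen below and $\eta:=e^{-\Lambda}/\Lambda$. With $w:=y-p$, define
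\begin{gather*}
h:=g(y)-g(p)-\inp{\nabla g(p)}w-\tfrac\lambda2\norm w^2,\qquad \ell:=\frac{\norm w}{\sqrt{1+\norm z^2}},\qquad \chi:=\theta\Big(1+\frac1\Lambda\log\frac\ell\eta\Big),\\
G:=g^+-(1-\chi)h+\frac L\Lambda\psi(\norm x^2).
\end{gather*}
The function $\chi$ is smooth, equals $0$ for $\ell\le\eta$, and equals $1$ for $\ell\ge1/\Lambda$. In between we have $\eta\le\norm w\le\sqrt{1+\norm z^2}$. Differentiating $\log\ell=\log\norm w-\frac12\log(1+\norm z^2)$ there gives
\begin{equation}\label{eq:chi}
\norm{\nabla^j\chi}\le\frac{C}{\Lambda\norm w^j},\qquad j=1,2,3,
\end{equation}
in the operator norm, with $C$ independent of the dimensions. Also $|h|\le L\norm w^2$, $\norm{\nabla h}\le2L\norm w$, and $\nabla^2h=\nabla^2g^+-\lambda I$ almost everywhere. So $\nabla G$ is locally Lipschitz, and almost everywhere
\[
\norm{\nabla^2G-\chi\nabla^2g^+-(1-\chi)\lambda I}\le CL/\Lambda .
\]
Thus $G$ is $(1+C/\Lambda)L$-smooth.

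The term $(1-\chi)h$ is supported in $Z:=\{\ell\le1/\Lambda\}$. On $Z$,
\[
\norm x\ge\sqrt{1+\norm z^2}-\norm w\ge\tfrac34\sqrt{1+\norm z^2}.
\]
Therefore $\psi(\norm x^2)=1$ on $Z$, and $\norm{\nabla((1-\chi)h)}\le CL\norm w\le CL\norm x/\Lambda$ there. The gradient of the last term of $G$ is at most $CL\norm x/\Lambda$ everywhere.

Outside $Z$ we have $G=g^++\frac L\Lambda\psi(\norm x^2)$, which is zero at $0$ and positive elsewhere. On $Z$,
\[
G\ge\frac\lambda2\norm z^2-\frac L{\Lambda^2}(1+\norm z^2)+\frac L\Lambda>0
\]
provided $\Lambda^2\ge2L/\lambda$. So $\Lambda:=\max\{4,C/\delta,\sqrt{2L/\lambda}\}$ gives (a).

If $\norm w\le\eta\norm z$, then $\ell<\eta$, so $G=g^+-h+L/\Lambda$ near $x$. This gives (b). Finally, (c) follows from the product rule, \eqref{eq:chi}, the bounds on $h$, and the fact that $\norm w\ge\eta$ wherever $\chi$ is not locally constant.
\end{proof}

\begin{lemma}[Hiding]\label{lem:hide}
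In the setting of Lemma~\ref{lem:mask}, let $a:=\inp{\nabla g(p)}p$, $\sigma>0$ and $r\ge2\sqrt\eps$. Suppose that
\begin{equation}\label{eq:budget}
r^2\Big(a^2\sum_iN_i+L^2\max_iN_i\Big)\le\frac{\eta^2\sigma^2}{20}.
\end{equation}
For all large $d$ and every method, there are orthogonal matrices $Q_i$ and a point $x_*$ of norm $r$ such that the method fails with probability greater than $1/2$ on
\[
f_i(x)=r^2G\big(Q_i^\top(x-x_*)/r\big)
\]
with additive noise $\mathcal N(0,\sigma^2I/d)$.
\end{lemma}
\begin{proof}
Choose coordinates in which $p=e_1$. Let $[v,U_1,\dots,U_n]$ be a uniformly random matrix with orthonormal columns, where $v\in\R^d$ and $U_i\in\R^{d\times(k-1)}$. Let $Q_i$ have first $k$ columns $[v,U_i]$, let $P_i$ be the projection onto their span, and put $x_*:=-rv$. Write $[v,U_i]\nabla g(p)=av+u_i$. Then $u_i$ is a function of $U_i$, $u_i\perp v$, and $\norm{u_i}\le L$.

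Call $x$ \emph{blind} if $\norm{P_ix}\le\frac\eta2\norm x$ for all $i$. The argument of $G$ in $f_i(x)$ is $e_1+Q_i^\top x/r$, so it has $\norm{y-p}=\norm{P_ix}/r$ and $\norm z=\norm{x-P_ix}/r$. By Lemma~\ref{lem:mask}(b),
\begin{equation}\label{eq:blind}
\nabla f_i(x)=\lambda x+r(av+u_i)\qquad\text{at every blind }x.
\end{equation}

Consider an \emph{ideal run}, in which the $l$th call to worker $i$, at any point $x$, returns $\lambda x+Y_{il}$ with $Y_{il}:=r(av+u_i)+\xi_{il}$. Here the $\xi_{il}$ are the Gaussian noises of the real run, and the seed is the same. If all points of the ideal run are blind, then the two runs coincide by \eqref{eq:blind} and induction, and the output fails by \eqref{eq:far}.

Fix $i$ and one of the at most $N+1$ points $x$ of the ideal run. It is a function of the seed and of the array $Y=(Y_{jl})_{j\in[n],\,l\le N_j}$. Let $\mathcal E:=\{\norm{P_ix}>\frac\eta2\norm x\}$, and let $\mathbb P$ be the joint law of the random matrix, the seed and $Y$. Define $\mathbb Q_i$ in the same way, except that $Y_{il}$ has mean $0$ and $Y_{jl}$ has mean $ru_j$ for $j\ne i$. The Gaussian likelihood ratio satisfies
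\[
\E_{\mathbb Q_i}\Big(\frac{d\mathbb P}{d\mathbb Q_i}\Big)^2=\exp\Big(\frac{dr^2}{\sigma^2}\big(a^2N+N_i\norm{u_i}^2\big)\Big)\le e^{\eta^2d/20}
\]
by \eqref{eq:budget}.

Under $\mathbb Q_i$, condition on the seed, $Y$ and $(U_j)_{j\ne i}$. Then $x$ is fixed, and the range of $P_i$ is a uniformly random $k$-dimensional subspace of a space of dimension $d':=d-(n-1)(k-1)$. So $\norm{P_ix}^2$ is at most $\norm x^2$ times a $\mathrm{Beta}(\frac k2,\frac{d'-k}2)$ variable. For fixed $n,k,\eta$ and large $d$, the Beta density gives
\[
\mathbb Q_i(\mathcal E)=O\big(d^{k/2}(1-\eta^2/4)^{d/2}\big)\le e^{-\eta^2d/10}.
\]
By Cauchy--Schwarz, $\mathbb P(\mathcal E)\le e^{-\eta^2d/40}$. A union bound shows that the method succeeds with probability at most $n(N+1)e^{-\eta^2d/40}$, which is below $1/2$ for large $d$. Some value of the random matrix then gives the required instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(ii)]
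We may assume $\sigma>0$. The ratio $\inp{\nabla g(x)}x/\norm x^2$ takes values arbitrarily close to $0$ over $g\in\cA$ and $x\ne0$. For $\nu=0$ this is the definition of $\nu$. For $\nu<0$, pad a function that has a negative ratio. The padded function also has the ratio $\lambda>0$, so it has a zero ratio, because $\R^{k+1}\setminus\{0\}$ is connected. By a change of units, these values are attained at unit vectors.

Let $r:=2\sqrt\eps\le R$ and $t:=\eta^2\tau_1\sigma^2/(160L^2\eps)$. Then $r^2L^2\max_iN_i\le\eta^2\sigma^2/40$. Since $\eta$ does not depend on $g$ or $p$, we can now choose $g\in\cA$ and a unit vector $p$ with $r^2a^2N\le\eta^2\sigma^2/40$. Then \eqref{eq:budget} holds. The instance of Lemma~\ref{lem:hide} satisfies $\cA^\delta$, by Lemma~\ref{lem:mask}(a) and the three closure properties.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:pl}}
We use randomly rotated zero-chains \citep{carmon}, direct sums of chains \citep{fang}, and noise that hides the next coordinate \citep{arjevani}. Each worker has $J$ private chains of length $K$. Progress along them opens a shared direction $w$. Motion along $w$ then erases the chains, which makes the minimizer common to all workers. One sample extends only one chain, so no worker can finish early by luck, however large $n$ is.

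\textbf{The function.} Define
\[
b(s):=\int_{-\infty}^s\big(1-\theta(|u|-1)\big)du,\qquad \omega(s):=\int_0^{-s}\theta(u)\,du .
\]
Then $b'\ge0$, $b'=1$ on $[-2,2]$, $b'=0$ outside $(-3,3)$, $0\le b\le6$, and $b\ge4$ on $[2,\infty)$. The function $\omega$ is convex, vanishes on $[-1,\infty)$, and satisfies $0\le\omega(s)\le|s|$.

Let $K\ge13$ and $J\ge1$ be integers. For $y\in\R^{J\times K}$, put $Y_{jl}:=\sqrt J\,y_{jl}$, $Y_{j0}:=2$, and
\begin{gather*}
\Phi(y):=\frac1J\sum_{j=1}^J\sum_{l=1}^K\theta(Y_{j,l-1})\,b(Y_{jl})\in[0,6K],\qquad \Psi(y):=\frac1J\sum_{j=1}^J\sum_{l=1}^K\omega(Y_{jl}),\\
W(s,u):=(1-\theta(u))\big(s+\theta(s)b(u)\big)+\theta(u)(u+12).
\end{gather*}
For $x=(y,w,z)$, with $w\in\R$ and $z$ of any dimension, let
\[
E(x):=\Psi(y)-K\,W\Big(\frac{\Phi(y)}K,\frac wK\Big),\qquad \chi(x):=1-\theta\Big(\frac{\norm x}\rho\Big),\qquad F(x):=\frac{\norm x^2}{16K}+\chi(x)E(x).
\]
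Here $\rho\ge16K$ is a sufficiently large universal multiple of $K^{3/2}$.

\begin{lemma}\label{lem:F}
For a universal constant $C_1$, the function $F$ is $C_1$-smooth and $\frac1{C_1K}$-P\L, and its only minimizer is $x_\star:=(0,8K,0)$.
\end{lemma}
\begin{proof}
\emph{Smoothness.} The partial derivatives of $\Phi$ and $\Psi$ are $O(1/\sqrt J)$, so their gradients have norm $O(\sqrt K)$. Their Hessians are tridiagonal with bounded entries. The first and second derivatives of $W$ are bounded on $[0,6]\times\R$. Hence $\norm{\nabla E}\le C\sqrt K$ and $\norm{\nabla^2E}\le C$. Since $|E(0)|\le6$, we have $|E|\le C\sqrt K\rho$ on the support of $\chi$. It follows that $\norm{\nabla(\chi E)}\le C\sqrt K$ and $\norm{\nabla^2(\chi E)}\le C$, with $C$ independent of $\rho\ge16K$.

We have $F(x_\star)=-16K$. We show that every $x\ne x_\star$ satisfies
\begin{equation}\label{eq:goal}
\nabla F(x)\ne0\qquad\text{and}\qquad F(x)-F(x_\star)\le CK\norm{\nabla F(x)}^2 .
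\end{equation}
This suffices, because $F$ is coercive and so attains its minimum at a stationary point.

\emph{Region 1: $\norm x\ge\rho$.} By the choice of $\rho$, we have $\norm{\nabla F}\ge\norm x/(8K)-C\sqrt K\ge\norm x/(16K)$ and $F(x)-F(x_\star)\le C\norm x^2/K$. This gives \eqref{eq:goal}.

\emph{Region 2: $\norm x<\rho$ and $w\ge2K$.} Here $F$ and $\nabla F$ agree with $\norm x^2/(16K)+\Psi(y)-w-12K$ and its gradient. That function is $\frac1{8K}$-strongly convex with minimizer $x_\star$, which gives \eqref{eq:goal}.

\emph{Region 3: $\norm x<\rho$ and $w<2K$.} Put $s:=\Phi(y)/K\in[0,6]$ and $u:=w/K<2$. Since $s+\theta(s)b(u)\le12$, we have
\[
W\ge0,\qquad \partial_sW\ge1-\theta(u),\qquad \partial_uW\ge(1-\theta(u))\theta(s)b'(u)+\theta(u)\ge0 .
\]
Moreover, $\partial_wF=u/8-\partial_uW$. We claim that $\norm{\nabla F}^2\ge1/32$, and distinguish three cases.
\begin{itemize}
\item If $u\le-2$, then $\partial_wF\le-1/4$.
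\item If $|u|<2$, and $s\ge2$ or $\theta(u)\ge1/2$, then $\partial_uW\ge1/2$, and again $\partial_wF\le-1/4$.
\item Otherwise $s<2$ and $\partial_sW\ge1/2$. A chain $j$ with $Y_{jl}\ge2$ for all $l$ contributes at least $4K/J$ to $\Phi<2K$. So more than $J/2$ chains have a first index $l$ with $Y_{jl}<2$. For this index $\theta(Y_{j,l-1})=1$, and therefore
\[
\sqrt J\,\frac{\partial F}{\partial y_{jl}}\le\frac{Y_{jl}}{8K}-\theta(-Y_{jl})-\frac12b'(Y_{jl})\le-\frac14 .
\]
In the last step, $\theta(-Y_{jl})=1$ if $Y_{jl}\le-2$, and $b'(Y_{jl})=1$ otherwise. Summing squares over these chains proves the claim.
\end{itemize}
Next, $F(x)-F(x_\star)\le\norm x^2/(16K)+\Psi(y)+16K$. The first two terms form a sum of one-dimensional $\frac1{8K}$-strongly convex functions with minimum $0$, one for each coordinate.

For the coordinates of $z$, and for $y_{jl}$ with $|Y_{jl}|\ge3$, the derivative of the summand equals the partial derivative of $F$. For $w\le0$ it is no larger than $\partial_wF$ in absolute value. These summands add up to at most $4K\norm{\nabla F}^2$. Each remaining $y_{jl}$ contributes at most $4/J$, and $w\in(0,2K)$ contributes at most $K/4$. Hence
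\[
F(x)-F(x_\star)\le4K\norm{\nabla F}^2+21K\le676K\norm{\nabla F}^2.\qedhere
\]
\end{proof}

\textbf{The oracle.} At a point $x$, let $p_j$ be the largest $l\in\{0,\dots,K\}$ with $|Y_{jl}|\ge1$. Holding these indices fixed when differentiating, put
\[
D_j(x):=\frac1J\nabla\big[\chi(x)\,\theta(Y_{j,p_j})\,Y_{j,p_j+1}\big]\quad\text{if }p_j<K,\qquad D_j(x):=0\quad\text{if }p_j=K.
\]
Since $|Y_{j,p_j+1}|<1$, we have $\norm{D_j}\le C/\sqrt J$. For $\xi$ uniform on $[J]$, let
\[
\nabla F(x;\xi):=\nabla F(x)+\sum_{j=1}^JD_j(x)-JD_\xi(x).
\]
This oracle is unbiased. Its variance is at most $CJ$, and is zero when $J=1$.

Let $y^{\le p}$ be $y$ with the entries $l>p_j$ set to zero. We claim that if $\norm x\ge2\rho$, or if $\sum_jp_j\le JK/12$ and $w<K$, then
\begin{equation}\label{eq:response}
\nabla F(x;\xi)=\frac x{8K}+\nabla\big[\chi(x)\,(\Psi-\Phi)(y^{\le p})\big]-JD_\xi(x).
\end{equation}
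In the first case both sides equal $x/(8K)$, for any choice of the indices $p_j$. In the second case $\Phi(y)\le\frac6J\sum_j(p_j+1)\le K/2+6<K$, so $E=\Psi-\Phi$ near $x$. On $(-1,1)$ we have $\theta=\omega=0$ and $b(s)=b(0)+s$. So near $x$,
\[
\Psi(y)=\Psi(y^{\le p}),\qquad \Phi(y)=\Phi(y^{\le p})+\frac1J\sum_{j:\,p_j<K}\theta(Y_{j,p_j})Y_{j,p_j+1},
\]
which proves \eqref{eq:response}.

\textbf{Hardness.} Draw a uniformly random orthonormal family consisting of $v$ and $u_{ijl}$, for $i\in[n]$, $j\in[J]$, $l\in[K]$. Worker $i$ holds $F$ and its oracle in the coordinates $y_{jl}=\inp{u_{ijl}}x$ and $w=\inp vx$, with $z$ the remaining component of $x$. All workers have the same unique minimizer $8Kv$. Suppose that $N_i\le JK/12$ for all $i$.

Define an ideal run with counters $k_{ij}$, initially $0$. A vector $u_{ijl}$ is \emph{revealed} if $l\le k_{ij}$, and $v$ is never revealed. On a call to worker $i$ at $x$:
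\begin{enumerate}
\item compute each $p_j$ using only the indices $l\le k_{ij}$;
\item draw $\xi$, and increase $k_{i\xi}$ by one unless it equals $K$;
\item return the right-hand side of \eqref{eq:response}.
\end{enumerate}
The response depends only on $x$, $\xi$ and the revealed vectors. The label of the next revealed vector depends only on the past and on $\xi$. By induction, given the seed, the past draws and the revealed vectors, the other vectors form a uniformly random orthonormal family in the orthogonal complement of the revealed ones.

Put $\zeta:=1/(2\rho\sqrt J)$. Take a point $x$ of the ideal run and a vector $u$ that is unrevealed when $x$ is chosen. By Chebyshev's inequality,
\[
\mathbb P\big(|\inp ux|>\zeta\norm x\big)\le\frac1{\zeta^2(d-nJK)}.
\]
There are at most $(N+1)(nJK+1)$ such pairs. So for large $d$, with probability greater than $1/2$, none of these events occurs.

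In that case, consider a query to worker $i$ with $\norm x<2\rho$. It has $|w|<1$, and $|Y_{jl}|<1$ for all unrevealed indices. Thus the ideal indices $p_j$ are the true ones, and $\sum_jp_j\le\sum_jk_{ij}\le JK/12$. By \eqref{eq:response}, the ideal response is the real one. The same is true for queries with $\norm x\ge2\rho$. So the two runs coincide, and \eqref{eq:far} shows that the output has squared distance at least $\frac34(8K)^2$ from the minimizer.

\textbf{Scaling.} Let $\kappa_0:=26C_1^2$, $K:=\lfloor\kappa/(2C_1^2)\rfloor\ge13$ and $h:=\sqrt\eps/(4K)$. Replace $F$ by $\frac{Lh^2}{2C_1}F(\cdot/h)$ and scale the oracle accordingly. The local functions become $L/2$-smooth and $\mu$-P\L, with $\norm{x_*}=2\sqrt\eps\le R$. The squared error above becomes at least $3\eps$.

The variance is at most $CJL^2h^2\le C_2J\mu^2\eps$ for a universal $C_2$, and is zero for $J=1$. So $J:=\max\{1,\lfloor\sigma^2/(C_2\mu^2\eps)\rfloor\}$ satisfies Assumption~\ref{ass:noise}. Every method therefore fails on some instance for every budget $t\le\tau_1JK/12$, and
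\[
\frac{\tau_1JK}{12}\ge c\,\tau_1\kappa\Big(1+\frac{\sigma^2}{\mu^2\eps}\Big).
\]

Finally, workers with $\tau_i>t$ never respond, so their functions may be replaced by $\frac L2\norm{x-x_*}^2$. If they make up at least half of the workers, then $\nabla^2f\succeq(\frac L2-\frac L4)I$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:hess}}
Take $F$ with $K=13$, $J=1$ and no variable $z$. It is $C^\infty$ and quadratic outside a ball, so its third derivative is bounded. Since $\Phi(0)<K$, we have $\partial_wF(0)=0$, that is, $\nabla F(0)\perp x_\star$.

Translate the minimizer to $0$, subtract the minimum, change units, and multiply by a constant. This gives $g\in\cP(2\mu,L')$ and a unit vector $p$ such that $\inp{\nabla g(p)}p=0$, $\norm{\nabla^3g}\le C\mu$, and $L'/\mu$ is a universal constant.

Apply Lemma~\ref{lem:mask} with $L'$ in place of both $L$ and $\lambda$, and with $\delta:=2\mu/(5L')$. Then $\eta$ is universal. By Lemma~\ref{lem:perturb} with $e=1/5$, we have $G\in\cP(\mu,2L')$. By Lemma~\ref{lem:mask}(c), $\norm{\nabla^3G}\le C_3\mu$ for a universal $C_3\ge2$.

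Put $r:=C_3\mu/M\ge2\sqrt\eps$. The functions $f_i$ of Lemma~\ref{lem:hide} then have $M$-Lipschitz Hessians. If $C_0$ is large enough, $2L'\le L$ and $r\le R$, so they belong to the class. As $a=0$, condition \eqref{eq:budget} holds for
\[
t=\frac{\eta^2\tau_1\sigma^2}{20(L'r)^2}=c\,\tau_1\frac{\sigma^2M^2}{\mu^4}.
\]
This gives the first term, which is trivial when $\sigma=0$. Appendix~\ref{app:two} gives the second, and the larger of the two is at least half their sum. \qed

\section{Auxiliary Results}
\begin{lemma}\label{lem:perturb}
If $e:=\delta L/\mu<1$, then $\cP(\mu,L)^\delta\subseteq\cP\big(\mu\frac{(1-e)^2}{1+e},\,(1+\delta)L\big)$.
\end{lemma}
\begin{proof}
Let $G$ and $g$ be as in Definition~\ref{def:relax}. By \eqref{eq:facts}, $\norm{\nabla G}\ge(1-e)\norm{\nabla g}$. Integrating along the segment from $0$ to $x$ gives $|G(x)-g(x)|\le\frac{\delta L}2\norm x^2\le e\,g(x)$. So $0$ is the only minimizer of $G$, and $\norm{\nabla G}^2\ge2\mu(1-e)^2g\ge2\mu\frac{(1-e)^2}{1+e}G$.
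\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The sign of $\nu(\cP(\mu,L))$ depends only on $\kappa$, and the class grows with $L$. Let $\kappa_*$ be the supremum of the $\kappa$ for which this sign is positive. For $\kappa<\kappa_*$, use Theorem~\ref{thm:law}(i) with $\delta=0$.

For $\kappa>\kappa_*$, choose $\mu'>\mu$ and $L'<L$ with $L'/\mu'>\kappa_*$, the ratios $\mu'/\mu$ and $L'/L$ depending only on $\kappa$. By Lemma~\ref{lem:perturb}, $\cP(\mu',L')^\delta\subseteq\cP(\mu,L)$ for some $\delta=\delta(\kappa)>0$. Now use Theorem~\ref{thm:law}(ii).

\emph{The bound $\kappa_*\ge3$.} Let $g\in\cP(\mu,L)$, $\norm p=1$, $\phi(s):=g(sp)$ and $a:=\phi'(1)$. Then $\phi'(s)\le Ls$ on $[0,\frac12]$ and $\phi'(s)\le a+L|s-1|$ on $[\frac12,\frac32]$. By \eqref{eq:facts}, $\frac98\mu\le\phi(\frac32)\le a+\frac38L$. After a change of units, this gives $\nu(\cP(\mu,L))\ge\frac38(3\mu-L)$.

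\emph{The bound $\kappa_*<30$.} In polar coordinates $(r,\varphi)$ on $\R^2$, let $\vartheta:=2\varphi-2\log r$, $A:=1+\frac{\cos\vartheta}{\sqrt2}$, $B:=\frac{\sin\vartheta}{\sqrt2}$ and $g:=r^2A/2$. The radial and angular components of $\nabla g$ are $r(A+B)$ and $-rB$. The radial one vanishes when $\vartheta=5\pi/4$, and
\[
\norm{\nabla g}^2\ge r^2A^2/2\ge(1-1/\sqrt2)\,g .
\]
In the polar frame, with $\mathrm i^2=-1$,
\[
\nabla^2g=I+\frac1{\sqrt8}\operatorname{Re}\left[e^{\mathrm i\vartheta}\begin{pmatrix}-2-6\mathrm i&4+2\mathrm i\\4+2\mathrm i&-2-2\mathrm i\end{pmatrix}\right].
\]
The displayed matrix has Frobenius norm $\sqrt{88}$, so $g$ is $(1+\sqrt{11})$-smooth. Hence $\kappa_*\le2(1+\sqrt{11})/(1-1/\sqrt2)<30$.
\end{proof}

\end{document}
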